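# Laplace DP-SGD Matches Gaussian DP-SGD: Tight Accounting under $\ell_2$ Clipping via Catalytic Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLRV-O framework of Yang et al. runs DP-SGD with $\ell_2$ clipping and Laplace noise of fixed or random scale. Its true $(\epsilon,\delta)$ guarantee has been unknown, because the worst gradient direction can change from round to round. We show that, in the worst case over the model size, Laplace noise of scale $b$ gives essentially the privacy of Gaussian noise of standard deviation $b$. If $b$ is at most half the clipping threshold, the two privacy profiles are **equal** for every number of rounds, every sampling rate and every $\epsilon$. They are equal at every noise level once gradient coordinates obey a dimension-independent cap. Without the cap, equality can fail, but the whole gap is covered by composing with **one** extra Gaussian release. Its parameter is $O(\zeta)$ for sampling rate $\zeta$, whatever the training length, model size or scale distribution, and this order is optimal. The results cover Gamma-distributed inverse scales, for which every dimension-free moment bound is infinite.

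## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] clips each gradient to $\ell_2$ norm $C$ and adds noise to the sum over a random batch. With Gaussian noise, its worst-case privacy profile reduces to a one-dimensional problem and can be computed to any accuracy [4, 7, 16]. Yang et al. [14] and Mohammady et al. [10] propose Laplace noise instead, with a scale that may itself be random. Whether this is worthwhile depends on the privacy profile of the resulting algorithm.

**Motivation.** Three obstacles stand in the way of finding that profile.

First, Laplace noise is not rotation invariant. A gradient along an axis can be worse for one $\epsilon$ and a flat gradient for another, and each round's direction can depend on earlier outputs.

Second, moment bounds do not give a tight profile. For the Gamma family of [14], they give no dimension-free guarantee at all (Corollary 5.3).

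Third, the known comparison of entire profiles loses a factor $\sqrt{\pi/2}$ in the noise of every round. This loss does not fade as training gets longer.

**Table 1.** Analyses of Laplace noise under $\ell_2$ clipping.

| Analysis | Controls | Limitation |
|---|---|---|
| Majorization set [10, 14] | Moments | Grows with dimension; can fail under subsampling (Section 3.1) |
| Pure DP to concentrated DP [3] | Moments | Loose profile; infinite for Gamma seeds |
| Pure DP to Gaussian DP [4, 9] | Profile | Factor $\sqrt{\pi/2}$ in every round |
| Central limit theorem [5] | Limiting profile | Not a worst-case upper bound |
| This paper | Profile | Exact, or one extra release per run |

**The Exchange and Catalyst Approach.** We trade one Laplace coordinate for Gaussian variance along a differential equation that respects every hypothesis test at once. The trade runs at a loss while little variance has accumulated, and at a profit afterwards. When the profit covers the loss, the comparison is exact. Otherwise we supply variance from outside as a *catalyst*, which every round uses and no round consumes.

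Our contributions are as follows.

1. We prove that Laplace and Gaussian DP-SGD have identical worst-case profiles if $b\le C/2$, and for every $b$ under a coordinate cap.
2. For the uncapped algorithm with any scale distribution, we bound the gap by one Gaussian release of parameter $O(\zeta)$, and we show that order $\zeta$ is necessary.
3. For full batches, we bound the gap explicitly. It is less than one iteration whenever $b\le 9C$.

## 2 Preliminaries

Throughout, $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

### 2.1 Differential Privacy

We describe a pair of output laws $(P,Q)$ by the likelihood ratio $R=dP/dQ$, viewed as a mean-one random variable under $Q$. The pair satisfies the $(\epsilon,\delta)$-DP inequalities in both directions exactly when $\delta$ is at least

$$\delta_R(\epsilon)=\max\{\mathbb E(R-e^\epsilon)_+,\ \mathbb E(1-e^\epsilon R)_+\}.$$

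Write $R\preceq R'$ if $\mathbb Ef(R)\le \mathbb Ef(R')$ for all convex $f$. It suffices to check the functions $f(x)=(x-\alpha)_+$. This is Blackwell's order [2], a continuous form of majorization. It implies $\delta_R\le\delta_{R'}$ and is preserved by multiplication with an independent positive variable. Factors in products below are independent unless stated otherwise.

For independent standard Laplace variables $z_i$, define

$$L_v=\prod_i e^{|z_i|-|z_i-v_i|},\qquad N_r=e^{rZ-r^2/2},\qquad S_\zeta(R)=1-\zeta+\zeta R.$$

These describe a Laplace shift by $v$, a Gaussian shift by $r$, and subsampling. The relation $R\preceq N_r$ is $r$-Gaussian DP [4]. The map $S_\zeta$ preserves $\preceq$, and $N_rN_s$ has the law of $N_{\sqrt{r^2+s^2}}$.

### 2.2 Deep Learning with Differential Privacy

Adjacent datasets differ by adding or removing one record. A *seed* is a probability law on $(0,\infty)$. In round $t=1,\dots,T$, PLRV DP-SGD draws a fresh scale $b_t$ from the seed and includes each record in the batch $B_t$ independently with probability $\zeta\in(0,1]$. It releases

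$$y_t=\sum_{x\in B_t}g_t(x)+b_tz_t\in\mathbb R^n,\qquad \|g_t(x)\|_2\le C.$$

Here $z_t$ has independent standard Laplace coordinates. The map $g_t$ may depend on earlier outputs and on $b_t$. A constant seed gives Laplace DP-SGD with noise multiplier $\sigma=b/C$. A Gamma law for $1/b$ gives the $\Gamma$-PLRV noise of [14].

## 3 Problem Statement

Let $\delta_{\rm PLRV}(\epsilon)$ be the least $\delta$ for which this algorithm is $(\epsilon,\delta)$-DP for all dimensions $n$ and all gradient maps. We compare it with $\delta_G$, where

$$G=\prod_{t=1}^T S_\zeta(N_{C/b_t}).$$

The variable $G$ is the worst-case likelihood ratio of Gaussian DP-SGD with noise $\mathcal N(0,b_t^2I)$ and published scales. For a constant seed, it is the object that standard numerical accountants evaluate.

### 3.1 Drawbacks of Coordinatewise Accounting

The accountant of [10, 14] sums the subsampled log-moments of coordinates of size $x_i=C(\sqrt i-\sqrt{i-1})$. All coordinates share one sampling decision, however, so this sum need not be an upper bound.

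To see this, let $\chi(a)=\mathbb EL_a^2-1=(2e^a+e^{-2a})/3-1$. Take $C/b=3$, $n=10^4$ and $\zeta=0.01$. Since $\chi(3)<12.4$ and $\chi(a)\le a^2$ on $[0,1.25]$, the claimed bound on the first log-moment is at most

$$\zeta^2\sum_i\chi(x_i/b)<0.0035.$$

The flat gradient has first log-moment

$$\ln\left(1+\zeta^2\left[(1+\chi(0.03))^{n}-1\right]\right)>0.5.$$

We therefore compare whole gradient vectors.

## 4 Methodology

### 4.1 Exchanging Laplace Coordinates for Gaussian Variance

The exchange rate involves the truncated variance $V(y)=\mathbb E[Z^2\mid |Z|\le y]$, with $V(0)=0$. The next lemma is proved in Appendix B.1.

**Lemma 4.1 (Exchange).** *Let $a,u_0>0$, and let $u(x)$ solve*

$$u'(x)=-\frac{2x}{1-V(x/\sqrt u)+x/2}\quad(0\le x\le a),\qquad u(a)=u_0. \tag{1}$$

*Put $u_1=u(0)$. Then $L_aN_{\sqrt{u_0}}\preceq N_{\sqrt{u_1}}$. Moreover, with $x=x(u)$ the inverse function,*

$$u_1-u_0-a^2=\int_{u_0}^{u_1}\left(V(x/\sqrt u)-\frac x2\right)du. \tag{2}$$

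The integrand in (2) is nonpositive once $u$ is large enough. Exchanging coordinates from smallest to largest lets the later gains pay for the early losses.

For $0<\mu<2$, let $\tau(\mu)$ be the solution in $(0,1.5)$ of

$$\tau\ln(5/\tau)=0.45\,\mu^2.$$

For $\mu\ge2$, let $\tau(\mu)=\infty$. The following result is proved in Appendix B.2.

**Theorem 4.2 (Exact Gaussian Domination).** *In every dimension, if $\|v\|_2\le\mu$ and $\|v\|_\infty\le\tau(\mu)$, then $L_v\preceq N_\mu$.*

### 4.2 Catalytic Majorization

For small $\mu$, a single large coordinate can violate $L_v\preceq N_\mu$. The order is restored when both sides are multiplied by the same Gaussian factor. That factor can stay outside the subsampling, so one copy serves all rounds. Appendix C gives the proof.

**Theorem 4.3 (Gaussian Catalyst).** *There is an absolute constant $K$ with the following property. Let $\zeta\in(0,1]$ and $s=\min\{1/\sqrt2,\ K\zeta\}$. Then, in every dimension and for all $\|v\|_2\le\mu$,*

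$$S_\zeta(L_v)\,N_s\ \preceq\ S_\zeta(N_\mu)\,N_s .$$

The proof for $s=1/\sqrt2$ is self-contained. The proof for $s=K\zeta$ uses a theorem of Yu [15], from which $K$ inherits a very large value.

## 5 The Accounting Framework

We can now state the main result. All statements in this section are proved in Appendix D.

**Theorem 5.1 (Privacy Profile of PLRV DP-SGD).** *For every seed and all $T$, $\zeta$, $C$ and $\epsilon\ge0$, the following hold.*

*(a) With $s=\min\{1/\sqrt2,\ K\zeta\}$,*

$$\delta_G(\epsilon)\ \le\ \delta_{\rm PLRV}(\epsilon)\ \le\ \delta_{G\cdot N_s}(\epsilon).$$

*(b) If $b\le C/2$ almost surely, then $\delta_{\rm PLRV}(\epsilon)=\delta_G(\epsilon)$.*

*(c) If gradients also satisfy $\|g_t(x)\|_\infty\le b_t\,\tau(C/b_t)$, then the worst-case profile equals $\delta_G(\epsilon)$.*

*(d) If $\zeta=1$ and $b=\sigma C$ is constant with $\sigma\ge1/2$, then the uncapped algorithm is $r$-Gaussian DP with*

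$$r^2=\frac1{\sigma^2}\left(T+\frac{\ln(2\sigma)}3+\frac1{18\sigma}\right).$$

By basic composition, part (a) gives, for every $\delta'\in(0,1)$,

$$\delta_{\rm PLRV}\left(\epsilon+s^2/2+s\sqrt{2\ln(1/\delta')}\right)\le\delta_G(\epsilon)+\delta'.$$

The correction does not depend on $T$. It cannot be dropped in general.

**Proposition 5.2 (The Catalyst Is Necessary).** *For a constant seed with $\sigma\ge0.84$, the equality in part (b) fails at $T=1$, $\epsilon=0$, for every $\zeta$. Any $s$ for which part (a) holds for all seeds and all $T$ satisfies $s\ge\zeta/20$.*

Theorem 5.1 also applies where moment methods give nothing.

**Corollary 5.3 (Gamma Seeds).** *For $\Gamma$-PLRV noise, every privacy-loss moment of order $\lambda>0$ is unbounded in $n$, already at $T=1$. Nevertheless, $\delta_{\rm PLRV}(\epsilon)\to0$ as $\epsilon\to\infty$.*

## 6 Evaluation

Table 2 evaluates the formulas in Theorem 5.1. No training experiments are involved. For scale, a flat gradient with $10^8$ parameters has coordinates of size $0.0001C$.

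**Table 2.** Sufficient caps and full-batch overheads.

| Noise multiplier $\sigma$ | $\le0.5$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Cap giving exact equality | none | $0.12C$ | $0.04C$ | $0.015C$ | $0.0048C$ |
| Extra full-batch iterations without a cap | 0 | 0.29 | 0.49 | 0.71 | 1.01 |

**Consequence for Noise Design.** Gaussian noise with the same seed meets every dimension-free guarantee that PLRV noise meets. It has $\sqrt{2/\pi}$ times the expected $\ell_1$ distortion and half the variance. The upper bounds show that, apart from the catalyst, these factors are the entire cost of using Laplace noise.

## 7 Related Work

**Non-Gaussian Noise.** The problem and the idea of approaching it through majorization come from [10, 14]. Applying Bun and Steinke's bound [3] to each coordinate gives Laplace noise the Rényi bounds of $N_\mu$. The conversion from pure to Gaussian DP [4, 9] gives $L_v\preceq N_{\sqrt{\pi/2}\|v\|_2}$.

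Dong, Su and Zhang [5] show that broad classes of high-dimensional noise behave like Gaussian noise. Our lower bound is an instance of that phenomenon. Wei, Bienstock and Polychroniadou [13] prove asymptotic Gaussian optimality among additive noises for one release at small $\delta$. Our contribution is the matching upper bound in every dimension, under subsampling and adaptive composition.

**Comparison Inequalities.** Catalysis in majorization was discovered by Jonathan and Plenio [8]. Mu, Pomatto, Strack and Tamuz [11] derive large-sample and catalytic Blackwell dominance from Rényi dominance for a fixed generic pair of bounded experiments. Here a single catalyst must serve all directions, dimensions and scales, and its size matters.

Comparisons of Rademacher and Gaussian sums go back to Eaton [6] and Pinelis [12], and we use Yu's recent result [15] in that line. Our composition step adapts the dominating-pair argument of [4, 16].

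## 8 Conclusion

Under $\ell_2$ clipping, Laplace and randomized-scale Laplace DP-SGD can be accounted for as Gaussian DP-SGD, either exactly or with one extra release. Two constants remain undetermined. The noise multiplier at which uncapped equality first fails lies between $0.5$ and $0.84$. Our value of $K$ is far too large for numerical use, so parts (b)–(d) of Theorem 5.1 are the practical statements. Tightness throughout refers to the worst case over $n$, and a fixed small model may be more private.

## Appendix A. Probability Background

### A.1 Overlap Functions

For a positive mean-one variable $R$, define

$$A_R(\ell)=e^{-\ell/2}\,\mathbb E\min(R,e^\ell)=e^{-\ell/2}\left(1-\mathbb E(R-e^\ell)_+\right).$$

Then $0\le A_R\le e^{-|\ell|/2}$, and $R\preceq R'$ if and only if $A_R\ge A_{R'}$. For independent $W$,

$$A_{RW}(\ell)=\mathbb E\left[\sqrt W\,A_R(\ell-\ln W)\right]. \tag{3}$$

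For $|\ell|<x$, the event $L_x>e^\ell$ is $z>(x+\ell)/2$. This gives $\mathbb E\min(L_x,e^\ell)=e^{(\ell-x)/2}$, and hence

$$A_{L_x}(\ell)=k_x(\ell):=e^{-\max(x,|\ell|)/2}.$$

Let $\varphi_u$ be the $\mathcal N(0,u)$ density. From (3),

$$A_{L_xN_{\sqrt u}}=e^{-u/8}\,k_x*\varphi_u. \tag{4}$$

With $\Delta_x$ the unit point mass at $x$, we also have, as distributions,

$$k_x''-\tfrac14k_x=-e^{-x/2}\left(\tfrac12\Delta_x+\tfrac12\Delta_{-x}+\tfrac14\mathbf 1_{[-x,x]}\right). \tag{5}$$

### A.2 The Truncated Variance

Set $c=0.39$ for the rest of the paper.

**Lemma A.1.** *The function $V$ is increasing, and $V(y)\le\min\{1,\ y^2/3,\ cy\}$.*

*Proof.* Integration by parts gives $1-V(y)=2y\varphi(y)/(2\Phi(y)-1)>0$. Since $\varphi$ decreases on $[0,y]$, we have $V\le y^2/3$. Differentiating gives $V'=(1-V)(y-V/y)>0$.

The function $V(y)-cy$ is negative for small $y>0$. At any positive zero, its derivative equals $(1-cy)(y-c)-c$. This concave quadratic has roots $y_1\approx1.05$ and $y_2\in(1.90,1.91)$.

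So $V-cy$ cannot reach zero before $y_1$. If it became positive in $(y_1,y_2)$, it would remain nonnegative up to $y_2$. That is impossible, because $V(y_2)\le V(1.91)<0.740<1.9c$. After $y_2$, it again cannot reach zero from below. ∎

## Appendix B. Laplace Mechanism Proofs

### B.1 Proof of Lemma 4.1

The right side of (1) lies in $[-4,0]$ and is locally Lipschitz in $u>0$. The solution therefore exists on $[0,a]$ and is strictly decreasing. Identity (2) follows by integrating $2x\,|dx|=(1-V+x/2)\,|du|$.

Fix $\ell$, and let $A(x,u)$ be the function (4) evaluated at $\ell$. Put

$$p=\int_{-x}^x\varphi_u(\ell-t)\,dt,\qquad m=\frac{\varphi_u(\ell-x)+\varphi_u(\ell+x)}2,\qquad E=\tfrac12e^{-x/2-u/8}.$$

Direct differentiation gives $\partial_xA=-Ep$. The heat equation and (5) give $\partial_uA=-E(m+p/4)$.

Now use

$$\varphi_u(\ell-t)+\varphi_u(\ell+t)=2e^{-\ell^2/(2u)}\varphi_u(t)\cosh(\ell t/u).$$

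On $[0,x]$ the hyperbolic cosine is largest at $t=x$. Therefore

$$\frac mp\ge\frac{\varphi_u(x)}{\int_{-x}^x\varphi_u}=\frac{1-V(x/\sqrt u)}{2x}.$$

Along the solution of (1), it follows that

$$\frac{d}{dx}A(x,u(x))=E\left(|u'|(m+p/4)-p\right)\ge0.$$

Thus $A(a,u_0)\ge A(0,u_1)$ for every $\ell$, which is the claimed order. ∎

### B.2 Proof of Theorem 4.2

We may assume $v\neq0$. Sort its nonzero magnitudes as $a_1\le\dots\le a_k$. Fix $u_0>0$ and apply Lemma 4.1 to each magnitude in turn. This gives intervals $I_i=[u_{i-1},u_i]$, on which $0\le x(u)\le a_i$, and

$$L_v\preceq L_vN_{\sqrt{u_0}}\preceq N_{\sqrt{u_k}}.$$

Abbreviate $V=V(x/\sqrt u)$. By (2),

$$X:=u_k-u_0-\|v\|_2^2=\int_{u_0}^{u_k}\left(V-\frac x4\right)du-\frac14\int_{u_0}^{u_k}x\,du. \tag{6}$$

It suffices to prove $u_k-u_0\le\mu^2$ and then let $u_0\to0$. Suppose instead that $u_k-u_0>\mu^2$, so that $X>0$. We show that $X\le0$.

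**Case 1: $a_k>2.1$.** Lemma A.1 gives $x\ge V\sqrt u/c$ and $V\le1$. Hence $V-x/4\le(1-\sqrt u/(4c))_+$, and the first integral in (6) is at most $(4c)^2/3<0.82$.

On the other hand, $|u'|\ge4x/(2+x)$, so

$$\frac14\int_{I_k}x\,du\ge\int_0^{2.1}\frac{x^2}{2+x}\,dx>0.87.$$

Thus $X<0$.

**Case 2: $a_k\le2.1$.** We first prove that, for each $i$,

$$\int_{I_i}x\,du\ge0.61\,a_i|I_i|. \tag{7}$$

Write $a=a_i$, $x_0=0.61a$ and $U(x)=1-V(x/\sqrt{u(x)})$. The function $U$ decreases in $x$, and

$$|u'|=\frac{4x}{x+2U}\ge\frac{2x}{2.05}.$$

It follows that $u(x_0)\ge(1-0.61^2)a^2/2.05$. The bound $V\le y^2/3$ then gives $U(x_0)\ge0.59$, so $\rho:=2U(x_0)/a>0.55$.

By monotonicity of $U$,

$$\int_0^a(x-x_0)|u'|\,dx\ge\int_0^a(x-x_0)\frac{4x}{x+2U(x_0)}\,dx=4a^2\int_0^1(t-0.61)\frac t{t+\rho}\,dt.$$

The density proportional to $t/(t+\rho)$ on $[0,1]$ increases with $\rho$ in likelihood-ratio order. Its mean at $\rho=0.55$ is $0.612\ldots$, so the last integral is positive. This proves (7).

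Next let $\gamma(u)=\min\{c/\sqrt u,\ a_k/(3u)\}$. Lemma A.1 gives $V\le x\gamma(u)$, so $V-x/4\le a_i(\gamma-1/4)_+$ on $I_i$. Define $a(u)=a_i$ on $I_i$. Equations (6) and (7) give

$$X\le\int_{u_0}^{u_k}a(u)\left[(\gamma(u)-\tfrac14)_+-0.1525\right]du.$$

The first factor is nondecreasing and the bracket is nonincreasing. By Chebyshev's integral inequality, $X\le0$ provided the bracket has nonpositive integral. Since $u_k-u_0>\mu^2$, it remains to check that

$$J:=\int_0^\infty(\gamma-\tfrac14)_+\,du\le0.1525\,\mu^2.$$

If $\mu\ge2$, then $\gamma\le c/\sqrt u$ gives $J\le4c^2=0.6084$, which suffices.

If $\mu<2$, then $a_k\le\tau=\tau(\mu)<12c^2$. Replacing $a_k$ by $\tau$ and integrating gives

$$J\le\frac\tau3\ln\frac{12ec^2}\tau\le\frac\tau3\ln\frac5\tau=0.15\,\mu^2.\qquad∎$$

## Appendix C. Catalyst Proofs

Let $D_v=A_{L_v}-A_{N_{\|v\|_2}}$. This function may be negative in places. We show that it has nonnegative integral against the weights produced by a catalyst.

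### C.1 A Cone of Weights

Let $\mathcal K$ consist of the bounded continuous functions $w\ge0$ satisfying $w''+2w\ge0$ as distributions. This cone is invariant under translation and reflection.

**Lemma C.1.** *For every $v$ and every $w\in\mathcal K$, $\int D_vw\ge0$.*

*Proof.* Replace the Laplace coordinates by Gaussian ones, one at a time. By (3), $D_v$ is a sum of positive mixtures of translates of the functions $D_{|v_i|}$. It therefore suffices to treat a scalar $a>0$.

By (4), $A_{N_a}$ is even and unimodal. Hence $D_a$ is even and increasing on $[0,a]$. On $[a,\infty)$ it equals $e^{-\ell/2}\mathbb E(N_a-e^\ell)_+$, which is positive and decreasing. Put

$$d(a)=-D_a(0)=2\Phi(-a/2)-e^{-a/2}.$$

The derivative $d'$ has the sign of $\ln\sqrt{\pi/2}-a/2+a^2/8$, whose roots are approximately $0.52$ and $3.48$. Also $d(0)=d(\infty)=0$ and $d(1/0.84)>0>d(1.2)$. Consequently,

$$d>0\ \text{ on }(0,1/0.84],\qquad d<0\ \text{ on }[1.2,\infty). \tag{8}$$

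If $d(a)\le0$, then $D_a\ge0$ and we are done. Otherwise $a<1.2$, and $D_a$ changes sign once on $(0,\infty)$, at some $\ell_a<a$. We claim that

$$\ell_a\le0.9\qquad\text{and}\qquad I:=\int_0^{\pi/\sqrt8}D_a(\ell)\cos(\sqrt2\ell)\,d\ell\ge0. \tag{9}$$

Granting this, we may replace $w$ by its even part. On $|\ell|<\pi/\sqrt8$, the function $w'\cos(\sqrt2\ell)+\sqrt2w\sin(\sqrt2\ell)$ is odd and has derivative $(w''+2w)\cos(\sqrt2\ell)\ge0$. So $w/\cos(\sqrt2\ell)$ is nondecreasing on $[0,\pi/\sqrt8)$. The sign pattern of $D_a$ now gives

$$\int D_aw\ge\frac{2w(\ell_a)}{\cos(\sqrt2\ell_a)}\,I\ge0.$$

It remains to prove (9).

**Case 1: $a\le0.9$.** Beyond $\pi/\sqrt8>a$, the function $D_a$ is positive and decreasing, and the first lobe of the cosine is negative. Hence $2I\ge\int_{\mathbb R}D_a(\ell)\cos(\sqrt2\ell)\,d\ell$. By (4) and (5), this integral equals

$$\frac49\left[e^{-a/2}\left(\cos(\sqrt2a)+\frac{\sin(\sqrt2a)}{\sqrt8}\right)-e^{-9a^2/8}\right].$$

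Let $F(a)$ be the logarithm of the ratio of the first term in the bracket to $e^{-9a^2/8}$. Then $F(0)=F'(0)=0$, and

$$F''(a)=\tfrac14-2\tan^2\left(\sqrt2a-\arctan(1/\sqrt8)\right).$$

Thus $F$ is first convex and then concave on $[0,0.9]$, and it suffices to check $F(0.9)>0$. At $a=0.9$ the trigonometric factor exceeds $0.6315$, while $e^{a/2-9a^2/8}<0.6306$.

**Case 2: $0.9<a<1.2$.** On $[0,a]$, equations (4) and (5) give

$$D_a''=e^{-a^2/8}\varphi_{a^2}-\tfrac14A_{N_a}\ge\frac{\varphi(a/2)}a\left(1-\frac{\ell^2}{2a^2}\right)-\frac{\Phi(-a/2)}2.$$

Integrating twice,

$$D_a(\ell)\ge-d(a)+q(a)\ell^2,\qquad q(a)=\frac{11\varphi(a/2)}{24a}-\frac{\Phi(-a/2)}4.$$

Both $d$ and $q$ decrease on $[0.9,1.2]$. On $[0.9,1]$ we have $d<0.0151$ and $q>0.084$. On $[1,1.2]$ we have $d<0.0106$ and $q>0.058$. So $d<0.2q$ throughout.

The mean of $\ell^2$ on $[0,0.9]$ under the weight $\cos(\sqrt2\ell)$ is $0.9\sqrt2\cot(0.9\sqrt2)-0.19>0.2$. Hence $\int_0^{0.9}D_a(\ell)\cos(\sqrt2\ell)\,d\ell>0$. This forces $\ell_a<0.9$, so the rest of $I$ is nonnegative. ∎

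### C.2 Large Privacy Losses

We use the following result.

**Theorem (Yu [15, Theorem 4]).** *There is an absolute constant $t_0>0$ such that, for all $t\ge t_0$, all unit vectors $(c_i)$ and independent uniform signs $X_i$,*

$$\mathbb E\Big(\sum_ic_iX_i-t\Big)_+\le\mathbb E(Z-t)_+.$$

**Lemma C.2.** *For every $v$, $D_v(\ell)\ge0$ whenever $\ell\ge\ell_0:=2t_0+2$.*

*Proof.* Let $\mu=\|v\|_2>0$. If $\mu\ge2$, apply Theorem 4.2. Otherwise define, for $\theta\in[0,1]$,

$$t(\theta)=\ell/\mu+\mu/2-\mu\theta\ge t_0.$$

For a measurable set $B$, let $\beta(\theta)=\Pr[z+\theta v\in B]$. Differentiating the Laplace density and applying Yu's theorem gives

$$\beta'=\mathbb E\Big[\mathbf 1_B(z+\theta v)\sum_iv_i\operatorname{sign}z_i\Big]\le\mu\left(t\beta+\mathbb E(Z-t)_+\right).$$

The function $\beta_*(\theta)=\Phi(-t(\theta))$ satisfies $\beta_*'=\mu(t\beta_*+\mathbb E(Z-t)_+)$. Since $\int_0^1\mu t\,d\theta=\ell$, an integrating factor yields

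$$\beta(1)-e^\ell\beta(0)\le\beta_*(1)-e^\ell\beta_*(0)=\mathbb E(N_\mu-e^\ell)_+.$$

Take the supremum over $B$. ∎

### C.3 Proof of Theorem 4.3

Since $N_{\|v\|_2}\preceq N_\mu$, we may assume $\mu=\|v\|_2$. Fix $\alpha>0$ and define

$$f(R)=\mathbb E\left(S_\zeta(R)N_s-\alpha\right)_+,\qquad h(\ell)=\ln(1-\zeta+\zeta e^\ell).$$

Differentiating twice shows that $f''(e^\ell)$ is a positive constant times $\exp(-(h-\kappa)^2/(2s^2))$, where $\kappa=\ln\alpha-3s^2/2$.

Up to an affine term, $f(R)=\int_0^\infty f''(r)(R-r)_+\,dr$. Hence $\mathbb Ef(N_\mu)-\mathbb Ef(L_v)$ is a positive multiple of $\int D_vw$, where

$$w=e^\psi,\qquad\psi(\ell)=\frac{3\ell}2-\frac{(h(\ell)-\kappa)^2}{2s^2}.$$

The weight $w$ is bounded. Put $\eta=1-h'\in[0,1]$. Since $h''=h'\eta$, we have $\psi''=-h'^2/s^2-\eta(3/2-\psi')$. Therefore

$$\frac{w''}w=\psi'^2+\eta\psi'-\frac{3\eta}2-\frac{h'^2}{s^2}\ \ge\ -\left(\frac{\eta^2}4+\frac{3\eta}2+\frac{h'^2}{s^2}\right). \tag{10}$$

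**Case 1: $s=1/\sqrt2$.** The last bracket is convex in $h'\in[0,1]$, with endpoint values $7/4$ and $2$. So $w\in\mathcal K$, and Lemma C.1 applies.

**Case 2: $s=K\zeta$, where $K=2e^{\ell_0+\pi/\sqrt2}$.** The function $h'$ is nondecreasing, and $h'(\ell)\le\zeta e^\ell$ for $\ell\ge0$. So $h'/s\le1/2$ on $(-\infty,\ell_0+\pi/\sqrt2]$. By (10), $w''+2w\ge0$ on that half-line.

Let $Y$ solve $Y''+2Y=0$ with the same value and slope as $w$ at $\ell_0$. Its next zero $\ell_1$ satisfies $\ell_1<\ell_0+\pi/\sqrt2$. On $[\ell_0,\ell_1]$,

$$w(\ell)-Y(\ell)=\int_{\ell_0}^\ell\frac{\sin(\sqrt2(\ell-t))}{\sqrt2}\,(w''+2w)(t)\,dt\ge0.$$

Let $\tilde w$ equal $w$ before $\ell_0$, $Y$ on $[\ell_0,\ell_1]$, and zero afterwards. Its only corner is convex, so $\tilde w\in\mathcal K$. The difference $w-\tilde w$ is nonnegative and supported in $[\ell_0,\infty)$. Lemmas C.1 and C.2 give

$$\int D_vw=\int D_v\tilde w+\int D_v(w-\tilde w)\ge0.\qquad∎$$

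## Appendix D. PLRV DP-SGD Proofs

### D.1 Upper Bounds in Theorem 5.1

Let $x$ be the added record. In each round, also reveal $b_t$ and the sum of the other sampled gradients. Their conditional law given the past is the same under both datasets. The actual output is a function of this larger transcript, so it suffices to bound the transcript's likelihood ratio. After $t$ rounds, that ratio is

$$\Lambda_t=\Lambda_{t-1}S_\zeta(L_{v_t}),\qquad\Lambda_0=1,\qquad v_t=g_t(x)/b_t,$$

where $v_t$ depends on the past.

Suppose that $W_0,\dots,W_T$ are mean-one variables, independent of the transcript, such that $S_\zeta(L_{v_t})W_t\preceq W_{t-1}$ conditionally on every history of $t-1$ rounds. Then

$$\Lambda_T\preceq\Lambda_TW_T\preceq\Lambda_{T-1}W_{T-1}\preceq\dots\preceq W_0. \tag{11}$$

**Parts (b) and (c).** Take $W_t=\prod_{j>t}S_\zeta(N_{C/b_j})$ with fresh scales. Conditionally on $b_t$, Theorem 4.2 gives the required step. Here $W_0=G$.

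**Part (a).** Multiply each of these $W_t$ by $N_s$ and use Theorem 4.3. Now $W_0=GN_s$.

**Part (d).** Let $\mu=1/\sigma\le2$. For $0\le x\le\mu$, the bound $V(y)\le\min(1,y^2/3)$ gives

$$V(x/\sqrt u)-\frac x2\le\xi(u):=\begin{cases}1-\sqrt{3u}/2,&u\le\mu^2/3,\\[2pt] \left(\mu^2/(3u)-\mu/2\right)_+,&u>\mu^2/3.\end{cases}$$

We have $0\le\xi<1$ for $u>0$, and

$$\int_0^\infty\xi\,du=\frac{\mu^2}3\ln\frac2\mu+\frac{\mu^3}{18}.$$

Fix $p_0>0$ and define $p_j$ by $\int_{p_0}^{p_j}(1-\xi)\,du=j\mu^2$.

Start at variance $p_j$ and exchange all coordinates of any $v$ with $\|v\|_2\le\mu$. By (2), the final variance $u_*$ satisfies $\int_{p_j}^{u_*}(1-\xi)\,du\le\mu^2$. Hence $L_vN_{\sqrt{p_j}}\preceq N_{\sqrt{p_{j+1}}}$.

Apply (11) with $W_t=N_{\sqrt{p_{T-t}}}$. Since $p_T\le p_0+T\mu^2+\int_0^\infty\xi\,du$, letting $p_0\to0$ finishes the proof. ∎

### D.2 Lower Bounds in Theorem 5.1

Compare the empty dataset with one record whose gradient is always $(C/\sqrt n)(1,\dots,1)$. In part (c), truncate the coordinates at the cap. For each fixed $b_t$, this has no effect once $n$ is large.

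Let $\iota_t\in\{0,1\}$ indicate whether the record is present and sampled. For standard Laplace $z$ and $a\ge0$, we have $\mathbb E\operatorname{sign}(z+a)=1-e^{-a}$. Conditionally on $(b_t,\iota_t)$, the law of large numbers and the central limit theorem give

$$\left(\frac{\|y_t\|_1}n,\ \frac1{\sqrt n}\sum_i\operatorname{sign}y_{t,i}\right)\Longrightarrow\left(b_t,\ Z+\iota_t\frac C{b_t}\right).$$

The rounds are independent, so the limiting pair of joint laws has likelihood ratio $G$.

For $\alpha>0$, the quantity $\sup_B\{P(B)-\alpha Q(B)\}$ cannot increase under post-processing. It is also a supremum over continuous $[0,1]$-valued tests, so it is lower semicontinuous under weak convergence. The output likelihood ratios $R_n$ therefore satisfy

$$\liminf_n\mathbb E(R_n-\alpha)_+\ge\mathbb E(G-\alpha)_+. \tag{12}$$

The same argument applies with the two datasets interchanged. Thus the worst-case profile is at least $\delta_G$, with or without the cap. ∎

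### D.3 Proofs of Proposition 5.2 and Corollary 5.3

For the proposition, take $T=1$, a gradient of length $C$ along an axis, and $\mu=1/\sigma$. At $\epsilon=0$, the Laplace profile is $\zeta(1-e^{-\mu/2})$ and the Gaussian profile is $\zeta(1-2\Phi(-\mu/2))$. Their difference is $\zeta d(\mu)$, which is positive for $\sigma\ge0.84$ by (8).

Total variation is subadditive over products, so a factor $N_s$ raises the profile at zero by at most $s/\sqrt{2\pi}$. Taking $\sigma=2$, for which $d(1/2)>0.023$, forces $s>\zeta/20$. ∎

For the corollary, take $T=1$. A Gamma variable has only exponential tails, so

$$\mathbb EG^{1+\lambda}\ge\zeta^{1+\lambda}\,\mathbb E\exp\left(\frac{\lambda(1+\lambda)C^2}{2b^2}\right)=\infty.$$

The function $x^{1+\lambda}$ is a positive mixture of the functions $(x-\alpha)_+$. Hence (12) and Fatou's lemma give $\mathbb ER_n^{1+\lambda}\to\infty$.

For any $T$, however, $GN_s$ is positive and integrable. So $\delta_{GN_s}(\epsilon)\to0$ as $\epsilon\to\infty$, and Theorem 5.1(a) completes the proof. ∎
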